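# EXACT MINIMAX CONSTANTS FOR HAUSDORFF ESTIMATION OF DENSITY LEVEL SETS

Claude

*Autonomous unpublished manuscript*

We study estimation of the level set $\{f\ge\lambda\}$ of a density on $\mathbb R^N$, $N\ge2$, in the model of Tsybakov (1997). The set is star-shaped about the origin, its boundary lies in a Hölder ball of smoothness $\gamma$, and $f$ is $\alpha$-regular around the level. The optimal Hausdorff rate is known to be $(\log n/n)^{\gamma/T}$, where $T=(2\alpha+1)\gamma+N-1$. We determine the exact asymptotic constant for all $\gamma>0$ and $\alpha\ge0$. It is explicit for $\gamma<1$, and is given by two different variational problems for $\gamma=1$ and $\gamma>1$. If the Hölder ball is known and $\gamma\ne1$, one estimator attains the constant for all $\alpha>0$ at once. For noninteger $\gamma>1$ and $\alpha>0$, adaptation between the smoothness $\gamma$ and a higher one multiplies the constant, in probability, by exactly $\max\{1,2^{(2\alpha-1)\gamma/T}\}$.

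*Key words and phrases.* Density level set, exact constant, Hausdorff metric, sharp adaptation, optimal recovery.

## 1. Problem statement

A sample $X_1,\dots,X_n$ is drawn from an unknown density $f$ on $\mathbb R^N$, $N\ge2$. For a given $\lambda>0$ we wish to recover
$$G_f=\{x:f(x)\ge\lambda\}.$$
In clustering and anomaly detection it is natural to assume regularity of this set rather than of $f$, as in Hartigan (1987) and Polonik (1995). Tsybakov (1997, Theorems 1 and 4) found the minimax rates when $G_f$ is star-shaped with a $\gamma$-Hölder boundary and $|f-\lambda|$ grows like the $\alpha$th power of the distance to that boundary. In the Hausdorff metric the rate is $(\log n/n)^{\gamma/T}$. Here and below
$$m=N-1,\qquad p=2\alpha+1,\qquad T=p\gamma+m .$$
His upper and lower bounds differ by an unspecified factor, and his estimator uses $\alpha$ and $\gamma$.

Later work extended these rates. Singh, Scott and Nowak (2009) adapted to $\alpha$, up to a slowly diverging factor, for general sets of Lipschitz type. Rodríguez-Casal and Saavedra-Nieves (2019) treated $r$-convex level sets. For integral losses, Rigollet and Vert (2009) studied plug-in rules, and Tsybakov and van de Geer (2005) obtained adaptation up to logarithms in classification.

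Exact sup-norm constants are known in function estimation, where they come from an optimal recovery problem in $L_2$ [Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999)]. For the support of a uniform density, Korostelev, Simar and Tsybakov (1995) found the exact Hausdorff constant for monotone boundaries. Korostelev and Tsybakov (1994) came within a few percent of it for smooth convex sets. We know of no published exact constant for the level set classes of Tsybakov (1997).

This paper supplies the constant for all $\gamma$, $\alpha$ and $N$ (Theorem 1). Outside the case $\gamma=1$, it is attained without knowledge of $\alpha$ (Theorem 2). For noninteger $\gamma>1$ and $\alpha>0$ we also find the exact price of adapting between $\gamma$ and a higher smoothness (Theorem 3). The price vanishes if and only if $\alpha\le1/2$. We do not improve the part of Tsybakov's theorem that concerns the measure of the symmetric difference.

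The estimator is a center of the family of level sets that pass certain local goodness-of-fit tests. Several ingredients are borrowed. The tests are those of Hoeffding (1965), with scale-dependent thresholds as in Dümbgen and Spokoiny (2001). The error exponents are those of Chernoff (1952); see Puhalskii and Spokoiny (1998) for their role in estimation. Juditsky and Nemirovski (2018) use pairwise tests to estimate over unions of convex sets, which is the structure of our classes. The selection rule, and the question of a price for adaptation, follow Lepskii (1992).

An estimator is a random nonempty closed set. Let $S$ be the unit sphere and $\rho$ its geodesic distance. We use the Hausdorff metric $d_\infty$ and the radial distance
$$d_r(G,G')=\sup_{\theta\in S}|g_G(\theta)-g_{G'}(\theta)|,\qquad g_G(\theta)=\sup(\{0\}\cup\{r:r\theta\in G\}).$$
For sets that are star-shaped about the origin, $d_\infty\le d_r$. A *loss function* is a nondecreasing $w:[0,\infty)\to[0,\infty)$ that is continuous at 1 and grows at most polynomially. We call $e_n$ the *exact minimax accuracy* on a class $\mathscr F$ in the distance $d$ if, for every loss function,
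$$\lim_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{f\in\mathscr F}E_f\,w\big(d(\hat G_n,G_f)/e_n\big)=w(1).\tag{1}$$
An estimator whose maximal risk has this limit for every $w$ is called *sharp*.

## 2. Classes of densities and their constants

Let $k$ be the largest integer less than $\gamma$. The class $\Sigma(\gamma,L)$ consists of the $g\in C^k(S)$ such that
$$|\nabla^kg(\theta)-\nabla^kg(\theta')|\le L\rho(\theta,\theta')^{\gamma-k}.\tag{2}$$
Covariant derivatives are compared by parallel transport along a shortest arc, and tensors carry the Euclidean norm. For $N=2$ this is the periodic Hölder class of Tsybakov (1997). For a function $v$ on $\mathbb R^m$, write $[v]$ for the best constant in the Euclidean version of (2).

We say that $f$ has *shape* $g$ if $g$ is continuous and nonnegative and $G_f=G(g):=\{r\theta:0\le r\le g(\theta)\}$. The class $\mathscr F_{\gamma,\alpha}$ consists of the densities with the following properties.

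**C1.** $f\le f_{\max}$.

**C2.** $f$ has a shape $g\in\Sigma(\gamma,L)$ with $g\ge h$.

**C3.** If $\alpha>0$, then at each $x=r\theta$ where $|f(x)-\lambda|\le\delta_0$,
$$b|r-g(\theta)|^\alpha\le|f(x)-\lambda|\le b_2|r-g(\theta)|^\alpha.\tag{3}$$
If $\alpha=0$, then $|f-\lambda|>\delta_0$ everywhere, and we put $b=\delta_0$.

Here $L,h>0$ and $0<b<b_2\le\infty$. The value $b_2=\infty$ means that the right inequality in (3) is dropped. To exclude degenerate classes we always assume
$$0<\delta_0<\min(\lambda,f_{\max}-\lambda),\qquad(\lambda+\delta_0)\operatorname{mes}\{|x|\le h\}<1.\tag{4}$$

The accuracy will be
$$e_n=\left(\frac{m\,L^{m/\gamma}}{T\,h^m\,I}\cdot\frac{\log n}{n}\right)^{\gamma/T},\tag{5}$$
with a number $I$ that we now define. For $0\le s\le1$ put
$$\kappa_\alpha=\int_0^1\big(t^\alpha+(1-t)^\alpha\big)^2dt,\qquad
\chi(s)=\lambda+(2s-1)\delta_0-(\lambda+\delta_0)^s(\lambda-\delta_0)^{1-s}.$$
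For a function $v$ on $\mathbb R^m$ put
$$I_s(v)=\begin{cases}s(1-s)\,4^\alpha b^2\kappa_\alpha\lambda^{-1}\int|v|^p,&\alpha>0,\\[3pt]
2\chi(s)\int v_++2\chi(1-s)\int v_-,&\alpha=0.\end{cases}$$

*The regular case: $d=d_r$, or $d=d_\infty$ and $\gamma>1$.* Let $\mathscr V$ be the set of compactly supported $v$ with $v(0)=1$ and $[v]\le1$. Put
$$I=\inf_{v\in\mathscr V}\max_sI_s(v).$$
For $\alpha>0$ this gives
$$I=4^{\alpha-1}b^2\kappa_\alpha J/\lambda,\qquad J=\inf_{v\in\mathscr V}\int|v|^{2\alpha+1}.\tag{6}$$
If $\gamma\le1$, the extremal function is $(1-|y|^\gamma)_+$.

*The rough case: $d=d_\infty$ and $\gamma<1$.* With $v_0(y)=(1-|y|^\gamma/2)_+$, put
$$I=\max_s\frac{I_s(v_0)}{\gamma s+1-s}.$$
For $\alpha>0$ this is (6) multiplied by $2^{2+m/\gamma}/(1+\sqrt\gamma)^2$.

*The Lipschitz case: $d=d_\infty$ and $\gamma=1$.* Write $\mathrm{kl}(x,x')=x\log(x/x')-x+x'$, and let
$$q(\nu,x)=(\nu-x)^2/(2\lambda)\ \text{ if }\alpha>0,\qquad q(\nu,x)=\mathrm{kl}(\lambda+\nu,\lambda+x)\ \text{ if }\alpha=0.$$
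When $\alpha=0$ we restrict $\nu$ to $[-\delta_0,\delta_0]$. For a continuous $u$ on $\mathbb R^m$ and a point $(y,t)\in\mathbb R^m\times\mathbb R$, define the *cost* $c_u(\nu)=q(\nu,x_u)$, where
$$x_u=\begin{cases}\max\{\nu,\ b(u(y)-t)^\alpha\},&t\le u(y),\\ \min\{\nu,\ -b(t-u(y))^\alpha\},&t>u(y).\end{cases}\tag{7}$$
The *gap* of a finite family $u_0,\dots,u_l$ is $\Gamma=\{(y,t):\min_ju_j(y)<t<\max_ju_j(y)\}$. For a bounded measurable function $\nu$ on $\Gamma$, put $H_j=\int_\Gamma c_{u_j}(\nu)$. This notation will be used for all $\gamma$.

Equip $\mathbb R^m\times\mathbb R$ with the norm $\|(y,t)\|=(h^2|y|^2/L^2+t^2)^{1/2}$. Call the family *conflicting* if $u_0(0)\ge0$ and every point of the closed unit ball is at distance more than 1 from at least one of the sets $\{t\le u_j(y)\}$. Put
$$I=\inf\ \max_jH_j,$$
the infimum being over conflicting families of compactly supported 1-Lipschitz functions and over $\nu$.

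EXAMPLE 1. Let $N=2$, $\gamma=2$, $\alpha=1$, so that $\kappa_1=1$. By convexity, $v$ in (6) may be taken even. Then $v\ge1-y^2/2$, so $J\ge32\sqrt2/35$. The function equal to $1-y^2/2$ on $[-1,1]$ and to $(2-|y|)_+^2/2$ elsewhere gives $J\le13/10$. Hence
$$e_n=c_*\left(\frac{\lambda\sqrt L}{hb^2}\cdot\frac{\log n}n\right)^{2/7},\qquad0.532<c_*=(7J)^{-2/7}<0.533 .$$

## 3. Sharp level set estimators for $\mathscr F_{\gamma,\alpha}$

Let $n$ be large and $\omega_n=\lceil\log\log n\rceil$. A *scale* is a power $\varepsilon$ of $1/2$ in $[1/n,e^{-\sqrt{\log n}}]$. Its *width* is $\delta=\varepsilon^{1/\gamma}$. Identify each tangent space of $S$ isometrically with $\mathbb R^m$.

A *frame* $\Phi=(\varepsilon,\theta,\varphi)$ consists of a scale, a center $\theta$ from a fixed maximal $\delta$-separated subset of $S$, and a polynomial $\varphi$ on $\mathbb R^m$ of degree at most $k$ with coefficients in $\varepsilon\mathbb Z\cap[-\log n,\log n]$. Divide $[-\omega_n,\omega_n)^N$ into cubes of side $1/\omega_n$. The *cells* of $\Phi$ are their images under
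$$(y,t)\mapsto(\varphi(y)+\varepsilon t)\exp_\theta(\delta y),$$
where points with $\varphi(y)+\varepsilon t\le0$ are discarded. If $n_C$ is the number of observations in the cell $C$, put
$$D_\Phi(f)=\sum_C\mathrm{kl}\Big(n_C,\ n\int_Cf\Big).$$
The frame is *near* $g$ if $|g(\exp_\theta(\delta y))-\varphi(y)|\le\varepsilon\log^2n$ on $[-1,1]^m$.

In the rough case we need one more notion. For each scale, cover $S$ by $O((\omega_n/\varepsilon)^m)$ closed caps of radius $\varepsilon/\omega_n$. For each $g$, fix one maximizer of $g$ in every cap. These points are the *peaks* of $g$ at that scale.

A density $f$ with shape $g$ is *weakly plausible* if $D_\Phi(f)\le\log^2n$ for all frames. It is *plausible* if, in addition,

* $D_\Phi(f)\le m\log(1/\delta)+2\sqrt{\log n}$ for all frames near $g$;
* in the rough case, $D_\Phi(f)\le m\log(1/\varepsilon)+2\sqrt{\log n}$ for all frames near $g$ whose center is within $\delta$ of a peak of $g$ at the scale $\varepsilon$.

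Let $\zeta=(\alpha,b,h)$, and write $e_n(\zeta)$ for (5). A pair $(f,\zeta)$ is a *candidate* if the density $f$ satisfies C2 and
$$|f(r\theta)-\lambda|\ge b|r-g(\theta)|^\alpha\quad\text{whenever }0<|r-g(\theta)|\le1/\log n.\tag{8}$$
For an integer $A\ge1$, let $Z_A$ be the set of $\zeta$ such that $h\in[1/A,A]$ and either $\alpha,b\in[1/A,A]$ or $(\alpha,b)=(0,\delta_0)$. Let $g_-$ and $g_+$ be the pointwise infimum and supremum of those shapes in $\Sigma(\gamma,L)$ that belong to weakly plausible densities. If there are none, put $G_n^*=\{0\}$.

In the regular and rough cases, call $A$ *feasible* if there is a continuous $\hat g$ with $g_-\le\hat g\le g_+$ such that
$$d(G(\hat g),G_f)\le(1+1/A)\,e_n(\zeta)\quad\text{for all plausible candidates }(f,\zeta),\ \zeta\in Z_A.\tag{9}$$
Put $G_n^*=G(\hat g)$, where $\hat g$ corresponds to the largest feasible $A\le n$. If there is no such $A$, use $\hat g=g_+$.

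In the Lipschitz case we take $\zeta$ as known. Let $G_n^*$ minimize, to within $e_n/n$, the supremum of $d_\infty(G_n^*,G_f)$ over plausible candidates $(f,\zeta)$. If there are none, put $G_n^*=G(g_+)$.

All choices are made as functions of the finitely many counts $n_C$, so $G_n^*$ is measurable.

**THEOREM 1.** *Let $N\ge2$, $\gamma>0$, $\alpha\ge0$, and let $d$ be $d_\infty$ or $d_r$. Assume (4). Then $0<I<\infty$, and (5) is the exact minimax accuracy on $\mathscr F_{\gamma,\alpha}$.*

**THEOREM 2.** *Let $d=d_r$, or let $d=d_\infty$ and $\gamma\ne1$. The estimator $G_n^*$, which does not use $\alpha,b,b_2,h$ or $f_{\max}$, is sharp on every class $\mathscr F_{\gamma,\alpha}$ that satisfies (4) and has the given $\lambda,\gamma,L,\delta_0$. For the classes with $\alpha>0$, any number in $(0,\lambda)$ may replace $\delta_0$ in the construction.*

The proofs are in Section 5.

REMARK 1. For $\gamma<1$ and $\alpha>0$, the Hausdorff constant is the radial one multiplied by
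$$2^{-m/T}\big((1+\sqrt\gamma)/2\big)^{2\gamma/T}<1.$$
A Hausdorff estimator must avoid a false spike at each of about $e_n^{-m/\gamma}$ locations, but it needs to detect only about $e_n^{-m}$ true peaks. This asymmetry produces the term $\sqrt\gamma$.

REMARK 2. The constant does not involve $b_2$, because (3) restricts only the points where $|f-\lambda|\le\delta_0$; see Lemma 8. Imposing the right inequality on a whole neighborhood of the boundary gives a smaller class, whose constant we do not determine. We make no claim about the computational cost of $G_n^*$.

## 4. Estimators for unknown smoothness

Theorem 2 requires the Hölder ball to be known. To see whether this is necessary, let $\mathscr F=\mathscr F_{\gamma,\alpha}$, and let $\mathscr F'$ be obtained by replacing $(\gamma,L)$ with $(\gamma',L')$, where $\gamma'>\gamma$. Let $e_n$ and $e_n'=o(e_n)$ be their accuracies, and put
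$$\tau_0=2^{(2\alpha-1)\gamma/T},\qquad\tau_*=\max(1,\tau_0).$$

**THEOREM 3.** *Let $\alpha>0$, assume (4), and let $d=d_r$, or $d=d_\infty$ and $\gamma>1$.*

(i) *If $\gamma$ is not an integer, there is an estimator, depending on the parameters of the two classes, such that for every $\eta>0$*
$$\sup_{\mathscr F'}P_f\{d(\hat G_n,G_f)>(1+\eta)e_n'\}\to0,\qquad\sup_{\mathscr F}P_f\{d(\hat G_n,G_f)>(1+\eta)\tau_*e_n\}\to0.$$

(ii) *If an estimator satisfies $\sup_{\mathscr F'}P_f\{d(\hat G_n,G_f)>\eta e_n\}\to0$ for every $\eta>0$, then for every $\eta>0$*
$$\liminf_{n\to\infty}\ \sup_{\mathscr F}P_f\{d(\hat G_n,G_f)>(1-\eta)\tau_*e_n\}\ge1/6.$$

Thus, for noninteger $\gamma$, both constants can be attained together in probability exactly when $\alpha\le1/2$.

## 5. Proofs

The shapes of $f,f'$ are denoted by $g,g'$. The letters $c,C$ denote positive constants that do not depend on $n$, the sample or the densities. Put $\Lambda_n=(m/T)\log n$. Then (5) reads
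$$nh^mL^{-m/\gamma}e_n^{p+m/\gamma}=\Lambda_n/I.\tag{10}$$
If $\varepsilon\asymp e_n$, then $m\log(1/\delta)\sim\Lambda_n$ and $m\log(1/\varepsilon)\sim\gamma\Lambda_n$. Set $\vartheta=\gamma$ in the rough case and $\vartheta=1$ otherwise.

We use the standard interpolation inequalities, valid on a fixed ball and on $S$:
$$\|u\|_{C^\gamma}\le C([u]+\|u\|_{L_1}),\qquad\|\nabla u\|_\infty\le C\|u\|_\infty^{1-1/\gamma}\|u\|_{C^\gamma}^{1/\gamma}\quad(\text{the latter for }\gamma>1).\tag{11}$$
Since $\lambda\operatorname{mes}G_f\le1$, all shapes of densities that lie in $\Sigma(\gamma,L)$ satisfy $\|g\|_{C^\gamma}\le R$ for some constant $R$. In particular, $g_\pm$ are continuous.

**LEMMA 1.** (i) *Let $\delta\to0$, $z\to0$ and $\iota(y)=\exp_\theta(z+\delta y)$. Suppose that $g_n$ satisfies (2) with constant $L+o(1)$ on the image of each fixed ball, and that $g_n\circ\iota/(L\delta^\gamma)\to u$ locally uniformly. Then $[u]\le1$.*

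(ii) *Let $u_0,\dots,u_l$ be compactly supported with $[u_j]\le1$, and let $0<L_0<L$. For every large $B$ and all small $\delta$ the following holds. Given points $\theta_i$ at least $2B\delta$ apart and indices $j_i$, the function equal to $L_0\delta^\gamma u_{j_i}(y)$ at $\exp_{\theta_i}(\delta y)$, $|y|<B$, and to zero elsewhere belongs to $\Sigma(\gamma,L)$.*

PROOF. The pullback of the spherical metric by $\iota$, divided by $\delta^2$, converges on balls to the Euclidean metric, with all derivatives. So on a fixed ball the Hölder seminorms of a function in the two metrics differ by $o(1)$ times its $C^\gamma$ norm. By (11), the functions in (i) are therefore bounded in $C^\gamma$ on that ball and have Euclidean seminorm at most $1+o(1)$. The Arzelà–Ascoli theorem gives (i).

The same comparison gives (2) in (ii) for two points of one cap. For any other pair, either the $k$th derivative vanishes at both points, or the points are at least $(B-C)\delta$ apart. The $k$th derivative is bounded by $C\delta^{\gamma-k}$, so (2) holds for large $B$. □

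**LEMMA 2.** *Let $u_0,u_1$ be continuous, with gap $\Gamma$, and let $v=(u_0-u_1)/2$.*

(i) *Compute $c_{u_0}$ and $c_{u_1}$ with constants $\beta$ and $\beta'$ in place of $b$, where $\beta\beta'=b^2$, and $\beta=\beta'=\delta_0$ if $\alpha=0$. Then*
$$\int_\Gamma\min_\nu\{sc_{u_0}(\nu)+(1-s)c_{u_1}(\nu)\}\ge I_s(v).$$

(ii) *Let $u_0\neq u_1$ be compactly supported, and let $I(v)=\max_sI_s(v)/(\vartheta s+1-s)$. There is a bounded $\nu$ with $H_0=\vartheta I(v)$ and $H_1=I(v)$.*

PROOF. At a point with $u_1<t<u_0$, put $x=\beta(u_0-t)^\alpha$ and $x'=-\beta'(t-u_1)^\alpha$. The minimum is attained in $[x',x]$, where the costs are $q(\nu,x)$ and $q(\nu,x')$. It equals $s(1-s)(x-x')^2/(2\lambda)$ if $\alpha>0$, and $\chi(s)$ if $\alpha=0$. The case $u_0<t<u_1$ is symmetric. Since $\beta^2+\beta'^2\ge2\beta\beta'$,
$$\int_0^U\big(\beta t^\alpha+\beta'(U-t)^\alpha\big)^2dt\ge\beta\beta'\kappa_\alpha U^p.$$
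Taking $U=2|v(y)|$ proves (i), with equality if $\beta=\beta'$.

The maximum in (ii) is attained at an interior point $s$. Let $\nu$ be the pointwise minimizer for this $s$. Then $I_s(v)=sH_0+(1-s)H_1$ and, by stationarity in $\nu$, $\partial_sI_s(v)=H_0-H_1$. The line $(\vartheta s+1-s)I(v)$ is tangent to $I_s(v)$ at this point, which gives the claim. □

**LEMMA 3.** *In all cases $0<I<\infty$. In the regular and rough cases, $I$ is bounded away from $0$ and $\infty$ on $Z_A$, and $I/b^2$ is upper semicontinuous in $\alpha>0$. In the regular case, every $v$ with $[v]\le1$ and $v(0)>0$ satisfies*
$$\max_sI_s(v)\ge v(0)^{T/\gamma}I.\tag{12}$$

PROOF. By (11), rescaled to a ball of radius $r$, each $v\in\mathscr V$ satisfies $1\le C(r^\gamma+r^{-m}\int_{|y|\le r}|v|)$. A small fixed $r$ and Hölder's inequality give the lower bound in the regular case. The upper bound and semicontinuity hold because $I/b^2$ is an infimum of continuous functions of $\alpha$. The rough case is explicit.

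In the Lipschitz case the pair $u_0=0$, $u_1=-(B-|y|)_+$ is conflicting for large $B$, so $I<\infty$. In any conflicting family the point $(0,-1)$ shows that some $u_j(0)<-2$. Lemma 2(i), applied to $u_0,u_j$, shows that $I$ is at least its radial counterpart.

For (12), replace $v$ by $v(U^{1/\gamma}y)/U$, with $U=v(0)$, to reduce to $v(0)=1$. We may assume $v\in L_p$. By (11) on unit balls, $\|v\|_{C^\gamma(\mathbb R^m)}<\infty$. Let $\xi$ be a smooth compactly supported function with $0\le\xi\le1$ and $\xi(0)=1$. Leibniz's rule gives $[\xi(\cdot/B)v]\le1+O(B^{k-\gamma})$, and the cutoff does not increase $I_s$. A dilation by a factor tending to 1 as $B\to\infty$ puts this function in $\mathscr V$. □

**LEMMA 4.** *For large $n$, uniformly over frames, densities $f\le f_{\max}$ having a shape, and $x\le\log^2n$,*
$$P_f\{D_\Phi(f)>x\}\le\exp\big(-x+(\log n)^{1/4}\big).\tag{13}$$
*Consequently, $f$ fails to be weakly plausible with probability at most $e^{-(\log n)^2/2}$, and fails to be plausible with probability at most $e^{-\sqrt{\log n}}$. Also, $P_f\{\max_\Phi D_\Phi(f)>C_0\log n\}\le1/n$ for some constant $C_0$.*

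PROOF. If $Y$ is Poisson with mean $\mu$, Chernoff's bound gives $P\{\mathrm{kl}(Y,\mu)>x\}\le2e^{-x}$. Hence $Ee^{s\,\mathrm{kl}(Y,\mu)}\le2/(1-s)$ for $0<s<1$.

The cells of a frame have total probability $o(1)$. Their counts, together with the count of the complement, are distributed as independent Poisson variables conditioned on having sum $n$. By Stirling's formula, the conditioning event has probability at least $cn^{-1/2}$, and each value of the Poisson count of the complement has probability at most $Cn^{-1/2}$. So the law of $(n_C)$ is at most $C$ times the product Poisson law. There are at most $(2\omega_n^2)^N$ cells, and Markov's inequality with $1-s=(\log n)^{-2}$ gives (13).

There are at most $n^C$ frames and $O(\log n)$ scales. For a given scale and center, at most $(\log n)^C$ polynomials give a frame near $g$, by equivalence of norms on polynomials. There are $O(\delta^{-m})$ centers, of which $O((\omega_n/\varepsilon)^m)$ are within $\delta$ of a peak. Union bounds finish the proof. □

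Call a frame *fitted* to $g$ if $\varphi$ is the Taylor polynomial of $y\mapsto g(\exp_\theta(\delta y))$ at 0, with its coefficients rounded to $\varepsilon\mathbb Z$. If $g$ is bounded in $C^\gamma$, then
$$|g(\exp_\theta(\delta y))-\varphi(y)|\le C\varepsilon(1+|y|)^\gamma,\qquad|y|\le1/\delta.\tag{14}$$

**LEMMA 5.** *Fix $A$ and a bound for $\|g\|_{C^\gamma}$ and $\|g'\|_{C^\gamma}$. Suppose that $g\ge h$ and $f$ satisfies (8), with $\zeta\in Z_A$. There is $C_1$ such that for large $n$, if $\varepsilon$ is a scale and $\|g-g'\|_\infty\ge C_1\varepsilon$, then some frame of scale $\varepsilon$ fitted to $g$ satisfies*
$$D_\Phi(f)+D_\Phi(f')\ge cn\varepsilon^{T/\gamma}.$$
*Hence $\|g-g'\|_\infty\le Ce_n(\zeta)\log n$ if both densities are weakly plausible, and $\|g-g'\|_\infty\le Ce_n(\zeta)$ if both are plausible.*

PROOF. Let $U=\|g-g'\|_\infty$. By (11), or directly if $\gamma\le1$, the difference $g-g'$ has constant sign and modulus at least $U/2$ on a cap of radius $cU^{1/\gamma}$. For large $C_1$ this cap contains $\exp_\theta(\delta[-1,1]^m)$ for some center $\theta$. Take the fitted frame at $\theta$, and let the integer $C_2$ be such that the right side of (14) is at most $C_2\varepsilon$ on $[-1,1]^m$.

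Suppose $g>g'$ on the cap; the other case is symmetric. Consider the cells with $y\in[-1,1)^m$ and $-C_2-2\le t<-C_2-1$. Their total volume is at least $c\varepsilon\delta^m$. On them $f\ge\lambda+b\varepsilon^\alpha$, and $f'<\lambda$ if $C_1>4C_2+4$. Summing the inequality
$$\mathrm{kl}(x,\mu)+\mathrm{kl}(x,\mu')\ge(\sqrt\mu-\sqrt{\mu'})^2$$
over these cells gives the first claim.

For the second, take $\varepsilon$ of the order of a large multiple of $(\log^2n/n)^{\gamma/T}$. For the third, use a large multiple of $e_n(\zeta)$. By the second claim the frame is then near both shapes, so both statistics are at most $C\log n$. □

MAGNIFICATION. The next lemma concerns an arbitrary sequence of samples, and we pass to subsequences freely. Let $\theta_n\in S$, let $g$ be bounded in $C^\gamma$, and let $g(\theta_n)\to r>0$. Take a frame $\Phi$ of scale $\varepsilon$, fitted to $g$, with $\theta_n=\exp_\theta(z)$ and $|z|\le\delta$. Given $\bar e\asymp\varepsilon$, $\bar\delta\asymp\delta$ and bounded $t_n$ (zero unless specified), assign the coordinates $(y,t)$ to the point
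$$\big\{\varphi((z+\bar\delta y)/\delta)+\bar e(t+t_n)\big\}\exp_\theta(z+\bar\delta y).$$
On compact sets the volume element is $(1+o(1))r^m\bar e\bar\delta^m\,dy\,dt$. The cells are boxes of vanishing diameter that eventually cover any compact set.

Let $g'$ be bounded in $C^\gamma$ with $\|g'-g\|_\infty=O(\varepsilon)$; the choice $g'=g$ is allowed. By (14) and (11), the boundary of $G(g')$ is the graph of a function that converges locally uniformly, along a subsequence, to a continuous $u$.

Suppose that $f'$ satisfies (8) with parameters $(\alpha_n,b_n)$, and that the numbers $a=a_n>0$ satisfy one of the following:

* $\alpha_n=\alpha=0$, $b_n=\beta=\delta_0$ and $a=1$;
* $\alpha_n\to\alpha>0$, $a\to0$ and $b_n\bar e^{\alpha_n}/a\to\beta\in(0,\infty)$.

Put $W_n=nr^m\bar e\bar\delta^ma^2$. Define $\nu_n$ on each cell by $\lambda+a\nu_n=n_C/(n\operatorname{mes}C)$.

**LEMMA 6.** *Let $K$ be a compact set disjoint from the graph of $u$. Truncate $\nu_n$ at $\pm B$, where $B\ge\sup_K\beta|u-t|^\alpha$ is fixed, and $B=\delta_0$ if $\alpha=0$. Then, with the cost computed from $(\alpha,\beta)$,*
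$$D_\Phi(f')/W_n\ge\int_Kc_u(\nu_n)-o(1).$$

PROOF. Consider a cell containing a point $(y,t)\in K$ with $t<u(y)$, and put $x=\beta(u(y)-t)^\alpha$. For large $n$ the cell lies in $G_{f'}$, and $f'\ge\lambda+a(x-o(1))$ on it, uniformly. Its term in $D_\Phi(f')$ is $n\operatorname{mes}C$ times the value of $\mathrm{kl}$ at the histogram and the average of $f'$.

When its first argument is below its second, $\mathrm{kl}$ decreases in the first and increases in the second. Also, $a^{-2}\mathrm{kl}(\lambda+a\nu,\lambda+ax)\to q(\nu,x)$ uniformly on the bounded range involved. The term is therefore at least $na^2\operatorname{mes}C\,(c_u(\nu_n)-o(1))$. Points above the graph are treated symmetrically. Summing over cells proves the lemma. □

**LEMMA 7.** *Fix $A$ and $\eta>0$. For large $n$ the following holds for every sample. Let $(f,\zeta)$ and $(f',\zeta')$ be plausible candidates with $\zeta,\zeta'\in Z_A$, and put $e=e_n(\zeta)$, $e'=e_n(\zeta')$. In the regular case,*
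$$g(\theta)-g'(\theta)\le(1+\eta)(e+e')\quad\text{for all }\theta .$$
*In the rough case, every peak $\theta$ of $g$ at the scale $\varepsilon\in(e/2,e]$ satisfies*
$$g(\theta)-\max_{\rho(\theta',\theta)\le\eta e'}g'(\theta')\le(1+\eta)(e+e').$$

PROOF. Suppose the claim fails at points $\theta_n$ along a sequence. Lemma 5, applied in both directions, gives
$$e+e'\le\|g-g'\|_\infty\le C\min(e,e').$$
Thus $e\asymp e'$, and (5) gives $\alpha-\alpha'=O(1/\log n)$. Along a subsequence, $\alpha$ and $\alpha'$ either both vanish or have a common positive limit. Denote the limit by $\bar\alpha$ in both cases, and let $\bar b=\lim\sqrt{bb'}$. Write $\bar I,\bar I_s$ for the quantities of Section 2 at $(\bar\alpha,\bar b)$.

Magnify at $\theta_n$ with $\varepsilon\in(e/2,e]$ and
$$\bar e=(e+e')/2,\qquad\bar\delta=(\bar e/L)^{1/\gamma},\qquad a^2=\bar e^{\,\alpha+\alpha'}.$$
Since $\bar e^{\,\alpha-\alpha'}\asymp1$, Lemma 6 applies to both densities, with constants satisfying $\beta\beta'=\bar b^2$. Let $u,u'$ be the limiting boundaries, and let $v=(u-u')/2$.

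Take the geometric mean of the identities (10) for $\zeta$ and $\zeta'$. We have
$$g(\theta_n)\ge\max(h,h'),\qquad\sqrt{ee'}\le\bar e,\qquad e^\alpha e'^{\alpha'}\le(1+o(1))a^2.$$
With the semicontinuity in Lemma 3, this gives $W_n\ge(1-o(1))\Lambda_n/\bar I$.

The frame is near both shapes, and in the rough case its center is within $\delta$ of a peak of $g$. So $D_\Phi(f)\le(\vartheta+o(1))\Lambda_n$ and $D_\Phi(f')\le(1+o(1))\Lambda_n$. Apply Lemma 6 to both densities on a compact subset of the gap, with a common truncation, and add the results with weights $s$ and $1-s$. Exhausting the gap and using Lemma 2(i), we obtain
$$\bar I_s(v)\le(\vartheta s+1-s)\bar I,\qquad0\le s\le1.\tag{15}$$

In the regular case $v(0)\ge1+\eta$, and $[v]\le1$ by Lemma 1(i) applied to $(g-g')/2$. So (15) contradicts (12).

In the rough case $\bar\delta=o(e')$. For bounded $y$ and large $n$, we therefore have $g'\le g(\theta_n)-2(1+\eta)\bar e$ and $g\ge g(\theta_n)-\bar e|y|^\gamma$. Hence $v_+\ge(1+\eta)v_0$, and (15) contradicts the definition of $\bar I$. □

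PROOF OF THE UPPER BOUND IN THE REGULAR AND ROUGH CASES. We first show that each fixed $A$ is feasible for large $n$, whatever the sample, provided $g_\pm$ are defined. For a plausible candidate $(f',\zeta')$ with $\zeta'\in Z_A$, let $g'^\sharp=g'$ in the regular case. In the rough case let $g'^\sharp(\theta)$ be the maximum appearing in Lemma 7. Put
$$\hat g=\min\Big\{g_+,\ \inf_{(f',\zeta')}\big(g'^\sharp+(1+\eta)e'\big)\Big\}.$$
The functions involved are equicontinuous, so $\hat g$ is continuous. Clearly $g_-\le\hat g\le g_+$.

Let $(f,\zeta)$ be one of these candidates. In the regular case, Lemma 7 gives $|\hat g-g|\le(1+\eta)e$.

In the rough case $\hat g\le g^\sharp+(1+\eta)e$, so every point of $G(\hat g)$ is within $(1+\eta+R\eta)e$ of $G_f$. Conversely, if $r\theta\in G_f$, there is a peak $\theta^*$ at the scale $\varepsilon\in(e/2,e]$ with $g(\theta^*)\ge r$ and $\rho(\theta,\theta^*)\le2e/\omega_n$. Lemma 7 gives $\hat g(\theta^*)\ge r-(1+\eta)e$. So $r\theta$ is within $(1+\eta+2R/\omega_n)e$ of $G(\hat g)$. In both cases (9) holds for small $\eta$ and large $n$.

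Now let $f\in\mathscr F_{\gamma,\alpha}$ be the true density, and fix $A$ with $\zeta\in Z_A$. For large $n$, uniformly in $f$, the pair $(f,\zeta)$ is a candidate. If $f$ is plausible, the selected index is at least $A$, so the error is at most $(1+1/A)e_n$. If $f$ is weakly plausible, the error is at most $Ce_n\log n$, by Lemma 5 and $g_-\le\hat g\le g_+$. The error is always bounded. By Lemma 4, the maximal risk is at most
$$w(1+1/A)+(\log n)^Ce^{-\sqrt{\log n}}+n^Ce^{-(\log n)^2/2}.\tag{16}$$
Let $n\to\infty$ and then $A\to\infty$. For $\alpha>0$, the argument does not require the number $\delta_0$ in $Z_A$ to be that of the class. □

PROOF OF THE UPPER BOUND IN THE LIPSCHITZ CASE. Fix $\eta>0$ and put $\bar e=(1+\eta)e_n$. Let $\hat G$ be the intersection of the closed $(1+\eta)\bar e$-neighborhoods of the level sets of all plausible candidates. We claim that, for large $n$ and every sample, each of these level sets lies within $(1+\eta)\bar e$ of $\hat G$. The minimum defining $G_n^*$ is then at most $(1+\eta)^2e_n$, and the argument for (16) applies.

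Suppose that, along a sequence, a point $x_n$ in the level set of a plausible candidate $f_0$ is farther than $(1+\eta)\bar e$ from $\hat G$. Let $\theta_n=x_n/|x_n|$. Some plausible candidate's level set omits $x_n$, so $|x_n|=g_0(\theta_n)+O(e_n)$ by Lemma 5.

Magnify with a frame fitted to $g_0$, with the origin at $x_n$, and with $a=\bar e^\alpha$ and $\bar\delta=\bar eh/(Lr)$. As $k=0$, Euclidean distance divided by $\bar e$ converges to the distance of the norm $\|\cdot\|$. The limiting boundaries are Lipschitz with constant $h/r\le1$. By (10), $W_n=(1+\eta)^T\Lambda_n/I$.

Let $z_1,\dots,z_l$ be an $\eta/2$-net of the unit ball. For large $n$ the corresponding points of $\mathbb R^N$ are outside $\hat G$. So the $j$th point is farther than $(1+\eta)\bar e$ from the level set of some plausible candidate $f_j$. In the limit, $u_0(0)\ge0$ and $z_j$ is at distance at least $1+\eta$ from $\{t\le u_j(y)\}$. The family $u_0,\dots,u_l$ is thus conflicting. On each compact subset $K$ of its gap that avoids the graphs, Lemma 6 gives
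$$\max_j\int_Kc_{u_j}(\nu_n)\le(1+\eta)^{-T}I+o(1).\tag{17}$$

It remains to make the supports compact. By (17) and Lemma 2(i), $U=\max_ju_j-\min_ju_j$ belongs to $L_p$. Truncate every $u_j$ at $\pm(B-|y|)_+$. For large $B$ this gives a conflicting family of compactly supported 1-Lipschitz functions. It is unchanged on $\{|y|\le B/3\}$, and its gap is nowhere thicker than $U$.

The cost of $\nu=0$ over $\{|y|>B/3\}$ is at most $C\int_{|y|>B/3}U^p$, which is small for large $B$. Choose $K$ to fill the rest of the gap up to a set of small measure. Take $\nu=\nu_n$ on $K$ and $\nu=0$ elsewhere. For large $n$, (17) gives $\max_jH_j<I$, a contradiction. □

The next lemma allows us to ignore $b_2$ in the lower bound of Theorem 1. From now on, $\delta_0<\delta_1<\min(\lambda,f_{\max}-\lambda)$.

**LEMMA 8.** *Let $\alpha>0$, and let $f$ belong to the class with $b_2=\infty$. For fixed $n$, the law of the sample is a total variation limit of mixtures of laws whose densities have level set $G_f$ and belong to the class for every $b_2>b$.*

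PROOF. On the bounded set $V=\{|f-\lambda|\le\delta_0\}$ write $f=(1-\xi)f_*+\xi f^*$, with $0\le\xi\le1$. Here $f_*=\lambda\pm b|r-g|^\alpha$ and $f^*=\lambda\pm\delta_1$, with the plus sign on $G_f$. Partition $V\cap G_f$ and $V\setminus G_f$ into pieces of small diameter. Let $\mu=|f^*-f_*|\,dx$, and let $\xi_i$ be the $\mu$-average of $\xi$ on the $i$th piece.

Map each piece of positive measure to a circle so that normalized $\mu$ becomes uniform. Choose uniformly rotated arcs of relative lengths $\xi_i$, independently. Let $F=f^*$ on their preimages, $F=f_*$ on the rest of $V$, and $F=f$ off $V$. Every realization of $F$ is a density with the required properties.

As the diameters tend to zero, $EF\to f$ in $L_1$. Moreover, $E\prod_iF(x_i)=\prod_iEF(x_i)$ unless two of the $x_i$ share a piece, and the probability of this event tends to zero. □

CONSTRUCTION OF THE HYPOTHESES. Let $u_0,\dots,u_l$ be compactly supported with $[u_j]\le1$, and let $\nu$ be bounded on their gap. Fix $\tau>0$, $r_0>h$ and $L_0<L$. By (4) we may choose $r_0$ and $\delta_1$ so that $(\lambda+\delta_1)\operatorname{mes}\{|x|\le r_0\}<1$. Put
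$$\varepsilon=\tau e_n,\qquad\delta=(\varepsilon/L_0)^{1/\gamma},\qquad a=\varepsilon^\alpha.$$

Take disjoint caps of radius $B\delta$, called *sites*, with $B$ large. At a site with center $\theta$, give the point $(r_0+\varepsilon t)\exp_\theta(\delta y)$ the coordinates $(y,t)$. Each site is assigned a *state* $j\in\{0,\dots,l\}$, in which the shape equals $r_0+\varepsilon u_j(y)$. Outside the sites the shape is $r_0$. By Lemma 1(ii), C2 holds for every configuration of states when $n$ is large.

On the gap of a site in state $j$, set $f=\lambda+ax_{u_j}$, using (7) with $\delta_1$ in place of $b$ if $\alpha=0$. Off the gaps, set $f=\lambda+\delta_1$ inside the prescribed level set. Outside it set $f=0$, except on a fixed shell $\{r_0+1\le|x|\le R_1\}$ of volume at least $2/(\lambda-\delta_0)$.

On the shell use the constant that gives total mass 1 when all states are 0. Its limit lies in $(0,(\lambda-\delta_0)/2]$. If a site is in another state, restore the mass by adding a constant on the part of the shell above that site. This constant is $O(a\varepsilon)$. For large $n$ all these densities belong to $\mathscr F_{\gamma,\alpha}$ with $b_2=\infty$.

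We may replace the sample by a Poisson process of intensity $n'f$, with $n'=n+n^{2/3}$. Indeed, with probability tending to 1 the process has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. The restrictions of the process to the cones above the sites are independent, and the rest carries no information. Up to a rotation, the law $P_j$ in one cone depends only on the state.

Let $Q$ be the Poisson law in a cone whose intensity $n'f_Q$ equals $n'(\lambda+a\nu)$ on the gap and agrees with state 0 elsewhere. Under $Q$, the variable $\log(dQ/dP_j)$ has mean $n'\int\mathrm{kl}(f_Q,f_j)$ and variance $n'\int f_Q\log^2(f_Q/f_j)$. The shell contributes $O(na^2\varepsilon^2\delta^m)=o(1)$ to both. By (10), the variance is $O(\log n)$, and the mean is $(h_j+o(1))\Lambda_n$, where
$$h_j=\tau^{T/\gamma}(r_0/h)^m(L/L_0)^{m/\gamma}H_j/I .$$
For $\alpha=0$, $H_j$ is computed here with $\delta_1$, and tends to its original value as $\delta_1\downarrow\delta_0$. By Chebyshev's inequality,
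$$Q\big\{dP_j/dQ\ge e^{-(h_j+o(1))\Lambda_n}\text{ for all }j\big\}\to1.\tag{18}$$

We also need a bound for a group of $M$ sites. Let $P^\flat$ be its law when all states are 1. Let $P^\sharp$ be its law when one uniformly chosen site is switched to state 0. Then
$$\int\min(dP^\flat,dP^\sharp)\ge\frac16\int\min(dP_0,M\,dP_1).\tag{19}$$
To see this, let $Y_i=dP_0/dP_1$ at the $i$th site. By symmetry, the left side equals $E\min(1,M/\sum_iY_i)$, computed with the first site switched. With probability at least $1/2$, independently of $Y_1$, we have $\sum_{i\ge2}Y_i\le2M$. Finally, $M/(Y_1+2M)\ge\frac13\min(1,M/Y_1)$.

PROOF OF THE LOWER BOUND OF THEOREM 1. Fix a small $\eta>0$ and take $\tau=1-\eta$. We shall group the sites into $M_1$ *blocks*, each having $l+1$ possible *types*, with two properties.

(a) For any closed set $\hat G$ and any block, there is a type such that $d(\hat G,G_f)>(1-2\eta)e_n$ for all configurations in which the block has that type.

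(b) If $\sigma_n$ is the integral of the minimum of the laws of a block under its types, then $M_1\sigma_n\to\infty$.

Give the blocks independent uniform types. They remain independent given the data. By (a), the posterior probability of an error at most $(1-2\eta)e_n$ is bounded by the product, over blocks, of one minus the smallest posterior probability of a type. The expectation of this product is $(1-\sigma_n/(l+1))^{M_1}$, which tends to zero by (b). With Lemma 8, this gives
$$\inf_{\hat G_n}\sup_{f\in\mathscr F_{\gamma,\alpha}}P_f\{d(\hat G_n,G_f)>(1-2\eta)e_n\}\to1,\tag{20}$$
and the lower bound in (1) follows as $\eta\to0$.

In each case below, $r_0,L_0,\delta_1$ are taken close enough to $h,L,\delta_0$. Note that $\tau^{T/\gamma}<1-\eta$.

*Regular case.* Take a nearly optimal $v\in\mathscr V$. Put $u_0=v$ and $u_1=-v$, and take $\nu$ from Lemma 2(ii). We can arrange $h_0,h_1\le1-\eta$. Blocks are single sites and types are states, with $M_1\asymp\delta^{-m}=e^{(1+o(1))\Lambda_n}$. Then (18) gives (b).

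Two configurations that differ at a site have radial distance at least $2\varepsilon$. If $\gamma>1$, then $\varepsilon=o(\delta)$. In state 1 the shape is then $r_0-(1+o(1))\varepsilon$ within angular distance $O(\varepsilon)$ of the center. So the Hausdorff distance is at least $(2-o(1))\varepsilon$. The triangle inequality gives (a).

*Rough case.* Put $u_0=2v_0$ and $u_1=0$, and take $\nu$ from Lemma 2(ii). We can arrange $h_0\le(1-\eta)\gamma$ and $h_1\le1-\eta$. The blocks are $M_1\asymp\varepsilon^{-m}$ caps of radius $\varepsilon$, separated by a large multiple of $\varepsilon$. Each contains $M\asymp(\varepsilon/\delta)^m$ sites. The two types are those of $P^\flat$ and $P^\sharp$.

The tip of a spike is at distance at least $2\varepsilon$ from any level set that is flat on its block. This gives (a). Since $\log M\sim(1-\gamma)\Lambda_n$, (18) and (19) give $\sigma_n\ge e^{-((1-\eta)\gamma+o(1))\Lambda_n}$. As $\log M_1\sim\gamma\Lambda_n$, (b) follows.

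*Lipschitz case.* Take a nearly optimal conflicting family and function $\nu$, so that all $h_j\le1-\eta$. Blocks are single sites, and (b) follows as in the regular case.

Near a site, Euclidean distance is at least $(1-o(1))\varepsilon$ times the distance in the norm $\|\cdot\|$. If state 0 does not have the property in (a), then $\hat G$ contains a point of the unit ball of this norm, because $u_0(0)\ge0$. Since the family is conflicting, there is a state in which this point is at distance at least $(1-o(1))\varepsilon$ from the level set. This gives (a).

Theorems 1 and 2 are proved. □

PROOF OF THEOREM 3(ii). If $\alpha\le1/2$, use (20). Otherwise fix $\tau<\tau_0$. Take a nearly optimal $v\in\mathscr V$, and put
$$u_0=v,\qquad u_1=0,\qquad\nu=b|v-t|^\alpha\operatorname{sign}(v-t).$$
Then $Q=P_0$. On the gaps the left inequality of (3) is an equality, so C3 holds for every $b_2$. By (6),
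$$H_1=\frac{b^2\kappa_\alpha}{2\lambda}\int|v|^p=2^{1-2\alpha}\,\frac IJ\int|v|^p,$$
and we can arrange $h_1<1$.

Use one group of $M\asymp\delta^{-m}$ sites. By (18) and (19), $\int\min(dP^\flat,dP^\sharp)\ge1/6-o(1)$. The flat configuration has a ball as its level set, so its density belongs to $\mathscr F'$. Under $P^\flat$ the estimator is therefore within $o(e_n)$ of this ball with probability tending to 1. Under $P^\sharp$ the same event has probability at least $1/6-o(1)$. Each level set in the mixture is at distance at least $\tau e_n$ from the ball. Letting $\tau\uparrow\tau_0$ proves (ii). □

PROOF OF THEOREM 3(i). Apply the radial estimator for $\mathscr F'$ to the first $\lceil n/\log n\rceil$ observations, and call the result $G(\tilde g)$. The exponent in (5) is strictly increasing in $\gamma$. So, uniformly on $\mathscr F'$, we have $\|\tilde g-g\|_\infty\le e_n/\log n$ with probability tending to 1.

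Compute the frames for the smoothness $\gamma$, and their statistics, from the remaining $n(1-o(1))$ observations. *Accept* if some plausible $f'\in\mathscr F'$ has $\|g'-\tilde g\|_\infty\le e_n/\log n$. On acceptance, output the sharp estimator for $\mathscr F'$ if it is within $2e_n/\log n$ of $G(\tilde g)$, and output $G(\tilde g)$ otherwise. On rejection, output the sharp estimator for $\mathscr F$. Lemma 4 and Theorem 2 give the assertion on $\mathscr F'$.

For $f\in\mathscr F$, condition on $\tilde g$. It suffices to show that acceptance has uniformly vanishing probability when $\|g-\tilde g\|_\infty>(1+\eta)\tau_0e_n$. Let $\theta_n$ maximize $|g-\tilde g|$. Let $\Phi$ be a frame fitted to $g$, of scale $\varepsilon\asymp e_n$, with center within $\delta$ of $\theta_n$. This frame does not depend on the remaining observations. By Lemma 4, with probability tending to 1,
$$D_\Phi(f)\le\sqrt{\log n},\qquad\max_{\Phi'}D_{\Phi'}(f)\le C_0\log n.\tag{21}$$

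Suppose that (21) and acceptance occur together along a sequence. The first assertion of Lemma 5, with the roles of $f$ and $f'$ exchanged, gives $\|g-g'\|_\infty=O(e_n)$. Thus $\Phi$ is near $g'$, and $D_\Phi(f')\le(1+o(1))\Lambda_n$.

Magnify at $\theta_n$ with $\bar e=e_n$, $\bar\delta=(e_n/L)^{1/\gamma}$ and $a=e_n^\alpha$. Then $W_n\ge(1-o(1))\Lambda_n/I$. Let $u$ be the limit of $(g-g')/e_n$, so that $|u(0)|\ge(1+\eta)\tau_0$.

The shapes $g'$ are bounded in $C^{\gamma'}$, and $\gamma<\min(\gamma',k+1)$ because $\gamma$ is not an integer. Hence $g'$ satisfies (2) with constant $o(1)$ at distances $O(\delta)$. Lemma 1(i) gives $[u]\le1$.

As in (15), Lemmas 6 and 2(i) yield $I_s(u/2)\le(1-s)I$. On the other hand, (12) applied to $\pm u$ gives
$$I_s(u/2)\ge s(1-s)\,2^{1-2\alpha}|u(0)|^{T/\gamma}I\ge s(1-s)(1+\eta)I .$$
These bounds are incompatible for $s$ close to 1. So for large $n$, (21) forces rejection. □
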